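\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathbb D}
\DeclareMathOperator{\ham}{ham}

\title{\Large\bf Almost-Linear-Size Conic Reformulations of Dynamic Optimal Transport between Measures on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order cone programming (SOCP) methods for dynamic optimal transport use one copy of the mesh per time step, and they only approximate the quadratic Wasserstein distance $W_2$. We show that the time grid can be removed, for arbitrary probability measures on the $n$ vertices of a quasi-uniform, possibly unstructured, mesh of fixed dimension. In a convex Euclidean domain we construct an SOCP of size $O(n\log n)$ whose optimal value is \emph{exactly} $\frac12W_2^2$. Its constraints do not depend on the measures, its constraint matrix is rational, and its Lagrange multipliers give an optimal coupling, hence an exact displacement interpolation. In contrast, for almost every placement of the vertices, an exact linear program with a rational constraint matrix needs $n(n-1)/2$ inequalities. On every closed smooth Riemannian manifold, with no assumption on curvature or the cut locus, and for all fixed $\delta,K>0$, we construct a linear program of size $O(n^{1+\delta})$ that gives the value and a coupling with additive cost error at most $n^{-K}$. These are bounds on the size of the programs, not on the running time of a solver.

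\medskip
\noindent{\bf MSC codes:} 49Q22, 65K10, 90C05, 90C25
\end{abstract}

\section{Introduction}

Optimal transport between two measures on the $n$ vertices of a mesh is a linear program with $n^2$ unknowns. For the quadratic cost, the dynamic optimal transport (DOT) model of Benamou and Brenier \cite{bb} replaces these unknowns by a density and a momentum on space-time. Chen, Lin and Zhou \cite{clz} wrote a discretization of this model on triangulated surfaces as a second-order cone programming (SOCP) problem and developed an augmented Lagrangian solver for it.

Their SOCP has size $\Theta(nN)$ for $N$ time steps. On a surface this is $\Theta(n^{3/2})$ when the time step is comparable to the mesh width, and general-purpose conic solvers run out of memory on most of their examples. Its value also carries a discretization error. One therefore wants to know how small a conic program for quadratic transport can be, and how much accuracy must be given up to make it small.

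This paper answers both questions for quasi-uniform meshes. In convex flat domains, size $O(n\log n)$ suffices with no error. On closed smooth manifolds, size $O(n^{1+\delta})$ suffices for any prescribed polynomial accuracy. Since the two measures already have $2n$ entries, the exponent $1$ cannot be lowered.

\subsection{Related works}

The discretization used in \cite{clz} is due to Lavenant, Claici, Chien and Solomon \cite{lccs}. Lavenant \cite{lav} proved convergence of such schemes for arbitrary measures, without a rate. Natale and Todeschi \cite{nt} obtained first-order estimates for finite volumes when the solution is smooth and positive. For arbitrary measures on a flat torus, Ishida and Lavenant \cite{il} constructed a scheme with error $O(\sqrt h)$, where $h$ is the step size. All of these schemes use a space-time grid.

The closest exact result is that of Auricchio, Bassetti, Gualandi and Veneroni \cite{abgv}. On a Cartesian grid in $\R^d$ they move mass along one coordinate at a time and obtain a flow problem with $O(n^{1+1/d})$ arcs. This uses the product structure of both the grid and the cost. For unstructured meshes we know of no earlier exact formulation of subquadratic size.

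Multiscale solvers \cite{or,schmitzer} work with sparse subproblems that depend on the given measures, and fast approximation algorithms are given in \cite{abrw,lr}. Our object is different: one system of constraints that serves all pairs of measures. This is an extended formulation in the sense of Yannakakis \cite{yan}. It can also be used when the measures are unknowns of a larger convex problem.

\subsection{Motivation and obstacles}

The dual constraints of quadratic transport say that two families of functions on the domain have nonnegative pairwise sums; see \eqref{eq:mid}. The variable of these functions is the position of a particle at time $\frac12$. Testing the sums only on a grid would introduce an error. Moreover, relating every vertex to every grid point would still take $n^2$ constraints.

We instead merge the functions in stages. At each stage the region of space is halved in every direction, and $2^d$ groups of vertices are joined, so the number of pairs (group, region) stays $O(n)$. This is the pattern of the fast Fourier transform and of butterfly algorithms \cite{cdy}. Networks of logarithmic depth were also used by Goemans \cite{goemans} to describe the permutahedron.

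The obstacle is that the lower envelope of a large group has no short description. We overcome it by grouping vertices that are \emph{far apart}. On each region, at most one member of such a group can be close to equality in the dual constraints. One function per group is then enough, and nothing is lost. The geometric fact behind this is the one behind Mather's shortening lemma \cite[Chapter 8]{villani}. We use it through the insertion of a $C^{1,1}$ function \cite{ll,bernard}.

On a manifold there is a second obstacle: the minimization over midpoints degenerates at conjugate points. We treat it by encoding a bounded amount of arithmetic in linear constraints. This step builds on the simulation of circuits by linear programs \cite{valiant,hrubes} and on disjunctive programming \cite{balas}.

\subsection{Contributions}

Throughout, the measures are supported on the vertex set. The only condition on this set is that balls of radius $n^{-1/d}$ contain at most $\kappa$ vertices. The following summary takes $\kappa$ and $d$ to be fixed.

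\paragraph{Exact SOCP} In a convex Euclidean domain, the dual feasible set is the projection of a set defined by $O(n\log n)$ sparse linear inequalities and $O(n)$ second-order cones of dimension $d+2$ (Theorem~\ref{thm:flat}).

\paragraph{Role of the cones} The constraint matrix of this SOCP is rational. An exact linear program with this property needs $\binom n2$ inequalities for almost every vertex set (Proposition~\ref{prop:lp}).

\paragraph{Surfaces and manifolds} On a closed smooth Riemannian manifold, a linear program of size $O(n^{1+\delta})$ is exact for a cost within $n^{-K}$ of half the squared geodesic distance, for any fixed $\delta,K>0$ (Theorem~\ref{thm:curved}).

\paragraph{Interpolation} Both programs have Karush--Kuhn--Tucker (KKT) points for all pairs of probability measures on the vertices. Every multiplier vector yields a coupling with $O(n)$ atoms that is optimal for the cost represented by the program (Theorem~\ref{thm:kkt}).

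\subsection{Organization}

Section~\ref{sec:pre} sets up the problem and the network on which the programs are built. Section~\ref{sec:anal} proves the insertion lemma. Sections~\ref{sec:flat} and~\ref{sec:curved} treat flat domains and manifolds. Section~\ref{sec:kkt} recovers the interpolation, and Section~\ref{sec:con} discusses limitations. The arithmetic construction is proved in Appendix~\ref{app}.

\section{Notation and preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm. A second-order cone is a set $\{(t;p)\mid t\ge|p|\}$. A \emph{conic formulation} of a set $S$ is a representation
\begin{equation}\label{eq:form}
S=\{w\mid \A(w;\xi)+b\in\mathbb K\text{ for some }\xi\},
\end{equation}
where $\mathbb K$ is a product of half-lines $\R_+$ and second-order cones. It is \emph{linear} if $\mathbb K$ is a product of half-lines. Its \emph{size} is the total number of rows, columns and nonzero entries of $\A$.

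\subsection{DOT between measures on a mesh}

The domain $\X$, with distance $d_g$, is of one of two kinds:
\begin{itemize}
\item[(F)] a compact convex subset of $[0,1)^d$ with the Euclidean distance;
\item[(M)] a compact connected $C^\infty$ Riemannian manifold of dimension $d$ without boundary.
\end{itemize}
Let $V\subset\X$ have $n\ge2$ points. We call $V$ \emph{$\kappa$-spread} if every ball of radius $n^{-1/d}$ contains at most $\kappa$ of them. For the vertices of a quasi-uniform family of $d$-dimensional meshes, $\kappa$ is bounded. The edges and faces of the mesh will play no role.

For a cost $c:V\times V\to\R$ and probability measures $\rho_0,\rho_1$ on $V$, let $\W_c(\rho_0,\rho_1)$ be the least cost of a coupling. By linear programming duality,
\begin{equation}\label{eq:dual}
\begin{gathered}
\W_c(\rho_0,\rho_1)=\max\{\langle\varphi,\rho_0\rangle+\langle\psi,\rho_1\rangle\mid(\varphi,\psi)\in\DD_c\},\\
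\DD_c:=\{(\varphi,\psi)\in\R^V\times\R^V\mid\varphi(x)+\psi(y)\le c(x,y)\ \ \forall x,y\in V\}.
\end{gathered}
\end{equation}
For $c_g:=\frac12d_g^2$, the number $\W_{c_g}=\frac12W_2^2$ is the optimal value of the continuous DOT problem
\begin{equation}\label{eq:dot}
\min\Big\{\int_0^1\!\!\int_\X\tfrac12|v_t|_g^2\,\mathrm d\rho_t\,\mathrm dt\ \Big|\ \partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0,\ \rho_t\text{ joins }\rho_0\text{ to }\rho_1\Big\}.
\end{equation}
Moving the atoms of a coupling along minimizing geodesics gives a competitor whose action is at most the cost of the coupling. For an optimal coupling this is a minimizer, called a displacement interpolation; see \cite[Theorem 2.4]{lav} and \cite[Chapter 7]{villani}.

A \emph{midpoint} of $x$ and $y$ is a point at distance $\frac12d_g(x,y)$ from both. The triangle inequality gives
\begin{equation}\label{eq:mid}
c_g(x,y)=\min_{z}\big\{d_g(x,z)^2+d_g(y,z)^2\big\},
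\end{equation}
and every midpoint attains the minimum.

\subsection{A multiscale network}\label{sec:net}

Let $V$ be $\kappa$-spread. Put $L:=\lceil d^{-1}\log_2n\rceil$, $h:=2^{-L}$ and $s_\ell:=2^{-\ell}$, so that $n\le h^{-d}<2^dn$.

In case (F) we use the identity as the only chart. In case (M) we fix finitely many charts, each defined on a neighborhood of $[-1,2]^d$, such that the images of $[0,1)^d$ cover $\X$. They are bi-Lipschitz on $[-1,2]^d$. A \emph{cube of level $\ell$} is a closed dyadic cube $Q\subset[0,1]^d$ of side $s_\ell$ in one of the charts. Its center is $z_Q$. Functions on a cube are read in its chart, and inclusions between cubes refer to the same chart.

Assign each $x\in V$ to a chart in which it has coordinates $\hat x\in[0,1)^d$. Its \emph{address} is $\lfloor\hat x/h\rfloor\in\mathbb Z^d$. Only $O(\kappa)$ vertices share a chart and an address. We can therefore give each vertex one of $O(\kappa)$ \emph{tags}, so that the tag determines the chart, and the tag and address determine the vertex.

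Fix an integer $m\ge1$, to be chosen independently of $V$. Two vertices belong to the same \emph{class of level $\ell$} if they have the same tag and their addresses agree modulo $2^{L-\ell+m}$. There are $O(\kappa2^{(L-\ell+m)d})$ such classes, and each is contained in one class of level $\ell+1$. Two distinct members of a class differ by more than $(2^{L-\ell+m}-1)h$ in some coordinate. Hence, for $\ell\le L$,
\begin{equation}\label{eq:sep}
d_g(x,x')>c_0(2^m-1)s_\ell\qquad\text{for distinct $x,x'$ in a class of level $\ell$},
\end{equation}
where $c_0>0$ depends only on the charts, and $c_0=1$ in case (F).

Suppose we are given a level $\ell_0<L$ and a set $V_R\subset V$ for each cube $R$ of level $\ell_0$. The network consists of the following objects.
\begin{itemize}
\item The \emph{roots}, or nodes of level $\ell_0$, are the pairs $(\{x\},R)$ with $x\in V_R$.
\item The nodes of level $\ell\in\{\ell_0+1,\dots,L\}$ are the pairs $(A,Q)$, where $Q\subset R$ is a cube of level $\ell$ and $A$ is a nonempty intersection of $V_R$ with a class of level $\ell$. Nodes of level $L$ are \emph{leaves}.
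\item An \emph{edge} joins a node $(A,Q)$, its tail, to a node $(A^+,Q^+)$ of the next level, its head, whenever $A\subset A^+$ and $Q^+\subset Q$.
\item A \emph{link} is an ordered pair of leaves with the same cube. The two leaves may coincide.
\end{itemize}
There are $O(\kappa n)$ nodes on each level $\ell>\ell_0$ and $O(\kappa^2n)$ links. Each node other than a leaf has $2^d$ outgoing edges. For $x\in V_R$ and a cube $Q\subset R$ of level $L$, a path leads from $(\{x\},R)$ to the leaf $(A,Q)$ with $x\in A$. All cubes on this path contain $Q$.

Our programs have unknowns on two copies of this network. There is one scalar constraint per edge in each copy. There is also one per link, which involves the first leaf in the first copy and the second leaf in the second copy.

We call a feasible point \emph{labelled for the cost $c$} if some nodes of each copy can be given labels in $V$, with each root $(\{x\},R)$ labelled $x$, so that:
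\begin{itemize}
\item[(L1)] an edge constraint is strict unless both ends carry the same label;
\item[(L2)] a link constraint is strict unless its leaves carry labels $x,y$ with $\varphi(x)+\psi(y)=c(x,y)$.
\end{itemize}
Nodes without a label are called \emph{blank}.

\section{Analysis of the dual constraints at the middle time}\label{sec:anal}

For $\lambda>0$, let $\PP_\lambda$ be the set of paraboloids $z\mapsto\lambda|z|^2+p\cdot z+a$ on $\R^d$. The next statement is a form of Ilmanen's insertion lemma, obtained by the Lasry--Lions construction \cite{ll,bernard}. We include the proof because we need the constants.

\begin{lemma}\label{lem:ins}
Let $\mathcal F,\mathcal G\subset\PP_\lambda$ be nonempty families with bounded coefficients, such that $F+G\ge0$ on $\R^d$ for all $F\in\mathcal F$ and $G\in\mathcal G$. Then there is a differentiable function $\Phi$ with $-G\le\Phi\le F$ for all such $F,G$, and
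\begin{equation}\label{eq:c11}
|\Phi(z)-\Phi(z_0)-\nabla\Phi(z_0)\cdot(z-z_0)|\le\lambda|z-z_0|^2\qquad\forall z,z_0\in\R^d.
\end{equation}
If $U\in\PP_\lambda$ and $e:=U-\Phi\ge0$ on $\R^d$, then
\begin{equation}\label{eq:grad}
|\nabla e|\le\sqrt{8\lambda e},\qquad\big|\sqrt{e(z)}-\sqrt{e(z_0)}\big|\le\sqrt{2\lambda}\,|z-z_0|.
\end{equation}
The last statement also holds with $-\Phi$ in place of $\Phi$.
\end{lemma}

\begin{proof}
Dividing by $\lambda$, we may assume $\lambda=1$. Write $G(z)=|z-y_G|^2-b_G$ and define
\[
\vartheta(p):=\sup_{G\in\mathcal G}\big\{b_G-\tfrac12|p-y_G|^2\big\},\qquad
\Phi(z):=\inf_{p\in\R^d}\big\{|z-p|^2+\vartheta(p)\big\}.
\]
For $F=|\cdot-x|^2-a\in\mathcal F$ we have $0\le\min(F+G)=\frac12|x-y_G|^2-a-b_G$. Thus $\vartheta(x)\le-a$, and $\Phi\le F$. On the other hand,
\[
\Phi(z)\ge b_G+\inf_p\big\{|z-p|^2-\tfrac12|p-y_G|^2\big\}=b_G-|z-y_G|^2=-G(z).
\]
The function $\Phi-|\cdot|^2$ is an infimum of affine functions, so it is concave. The function $\vartheta+\frac12|\cdot|^2$ is convex, so
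\[
\Phi(z)+|z|^2=\inf_p\big\{\tfrac12|2z-p|^2+\vartheta(p)+\tfrac12|p|^2\big\}
\]
is convex as well. At each $z_0$ there are therefore vectors $p_1,p_2$ with
\[
p_1\cdot(z-z_0)-|z-z_0|^2\le\Phi(z)-\Phi(z_0)\le p_2\cdot(z-z_0)+|z-z_0|^2\qquad\forall z.
\]
This forces $p_1=p_2$ and proves \eqref{eq:c11}.

By \eqref{eq:c11}, $0\le e(z)\le e(z_0)+\nabla e(z_0)\cdot(z-z_0)+2|z-z_0|^2$. Minimizing the right side over $z$ gives $|\nabla e(z_0)|^2\le8e(z_0)$. Substituting this bound gives $e(z)\le(\sqrt{e(z_0)}+\sqrt2|z-z_0|)^2$. This proves \eqref{eq:grad}. Only \eqref{eq:c11} was used, and it also holds for $-\Phi$.
\end{proof}

We will use the tangent paraboloids
\[
T_{z_0}(z):=\Phi(z_0)+\nabla\Phi(z_0)\cdot(z-z_0)+\lambda|z-z_0|^2 .
\]
They lie in $\PP_\lambda$, and \eqref{eq:c11} gives
\begin{equation}\label{eq:tan}
0\le T_{z_0}(z)-\Phi(z)\le2\lambda|z-z_0|^2.
\end{equation}

\section{Decoupling and exact SOCP reformulation in flat domains}\label{sec:flat}

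Consider case (F). Take $\ell_0=0$, $V_R=V$, and the least $m$ with $2^m-1\ge10\sqrt d$. Attach two paraboloids in $\PP_1$ to each node $v$:
\[
U_v(z)=|z|^2+p_v\cdot z+a_v,\qquad U'_v(z)=|z|^2+p'_v\cdot z+a'_v.
\]
At the root of $x$ they are
\[
F_x(z):=|z-x|^2-\varphi(x),\qquad G_x(z):=|z-x|^2-\psi(x),
\]
respectively. At all other nodes their coefficients are unknowns. The program is
\begin{equation}\label{eq:socp}
\begin{array}{rll}
\max&\langle\varphi,\rho_0\rangle+\langle\psi,\rho_1\rangle\\[1mm]
\text{s.t.}&\min_{Q}(U_v-U_w)\ge0,\quad\min_{Q}(U'_v-U'_w)\ge0&\text{for each edge }v\to w=(A,Q),\\[1mm]
&\min_{\R^d}(U_v+U'_w)\ge0&\text{for each link }(v,w).
\end{array}
\end{equation}
The difference $U_v-U_w$ is affine, so an edge constraint consists of $2^d$ linear inequalities, one at each corner of $Q$. For a link, put $a=a_v+a'_w$ and $p=p_v+p'_w$. Its constraint reads $a-|p|^2/8\ge0$, which is equivalent to
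\begin{equation}\label{eq:cone}
a+2\ge|(p;\,a-2)|.
\end{equation}
Thus \eqref{eq:socp} is a linear SOCP.

\subsection{Analysis of the SOCP}

\begin{theorem}\label{thm:flat}
In case (F), let $V$ be $\kappa$-spread. The constraints of \eqref{eq:socp} are a conic formulation of $\DD_{c_g}$ with a rational matrix $\A$. It has $O(\kappa n\log n)$ linear inequalities, $O(\kappa^2n)$ second-order cones of dimension $d+2$, and size $O(\kappa n\log n+\kappa^2n)$, with constants depending only on $d$. In particular, the optimal value of \eqref{eq:socp} is $\frac12W_2^2(\rho_0,\rho_1)$ for all probability measures $\rho_0,\rho_1$ on $V$. Moreover, every point of $\DD_{c_g}$ extends to a feasible point that is labelled for $c_g$.
\end{theorem}

\begin{proof}
The counts follow from Section~\ref{sec:net}, since each row has $O(d)$ nonzero entries. These entries are $\pm1$ or, up to sign, coordinates of corners of dyadic cubes. The coordinates of the vertices occur only in the vector $b$ of \eqref{eq:form}.

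Take a feasible point and $x,y\in V$. Let $z=(x+y)/2$, and let $Q$ be a cube of level $L$ containing $z$. Follow the paths from the roots of $x$ and $y$ to leaves $v$ and $w$ with cube $Q$. The constraints give
\[
c_g(x,y)-\varphi(x)-\psi(y)=F_x(z)+G_y(z)\ge U_v(z)+U'_w(z)\ge0.
\]
Hence $(\varphi,\psi)\in\DD_{c_g}$.

Conversely, let $(\varphi,\psi)\in\DD_{c_g}$. By \eqref{eq:mid}, $F_x+G_y\ge0$ on $\R^d$ for all $x,y\in V$. Let $\Phi$ be given by Lemma~\ref{lem:ins} with $\lambda=1$, and put $e_x:=F_x-\Phi\ge0$ and $\sigma_\ell:=\sqrt{d/2}\,s_\ell$. We define $U_v$ at a node $v=(A,Q)$ of level $\ell\ge1$ as follows.
\begin{itemize}
\item If some $x\in A$ satisfies $\min_Qe_x\le9\sigma_\ell^2$, label $v$ by one such $x$ and set $U_v:=F_x$.
\item Otherwise leave $v$ blank and set $U_v:=T_{z_Q}+8\sigma_\ell^2$.
\end{itemize}
By \eqref{eq:grad}, $\sqrt{e_x}$ varies by at most $2\sigma_\ell$ on $Q$. Together with \eqref{eq:tan}, this shows that on $Q$
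\begin{equation}\label{eq:exc}
U_v-\Phi\le25\sigma_\ell^2\ \text{ if $v$ is labelled},\qquad
8\sigma_\ell^2\le U_v-\Phi\le9\sigma_\ell^2\ \text{ if $v$ is blank}.
\end{equation}

Consider an edge $v\to w=(A,Q)$, with $w$ of level $\ell$, and write $\sigma=\sigma_\ell$. If both ends carry the same label, then $U_v=U_w$. We show that $U_v>U_w$ on $Q$ in the three remaining cases.

\emph{The tail is blank.} Since $\sigma_{\ell-1}=2\sigma$, \eqref{eq:exc} gives $U_v-\Phi\ge32\sigma^2>25\sigma^2\ge U_w-\Phi$ on $Q$.

\emph{The tail has label $x$ and the head is blank.} Then $x\in A$, and $x$ failed the test at $w$. So $U_v-\Phi=e_x>9\sigma^2\ge U_w-\Phi$ on $Q$.

\emph{The tail has label $x$ and the head has label $x'\ne x$.} Both vertices lie in $A$, and $\nabla e_x-\nabla e_{x'}=2(x'-x)$. By \eqref{eq:grad} and \eqref{eq:sep},
\[
\sqrt{e_x}+\sqrt{e_{x'}}\ge\frac{|x-x'|}{\sqrt2}>\frac{10\sqrt d\,s_\ell}{\sqrt2}=10\sigma
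\]
everywhere. On $Q$ we have $\sqrt{e_{x'}}\le5\sigma$, hence $e_x>e_{x'}$.

So the edge constraints and (L1) hold in the first copy. Define $U'_v$ in the same way from the functions $G_y$ and $-\Phi$. Then $U_v\ge\Phi$ and $U'_w\ge-\Phi$ on all of $\R^d$, and every link constraint holds. If a leaf of the link $(v,w)$ is blank, then $\min(U_v+U'_w)\ge8\sigma_L^2>0$. If the leaves have labels $x$ and $y$, this minimum equals $c_g(x,y)-\varphi(x)-\psi(y)$. This proves (L2). The statement on the optimal value follows from \eqref{eq:dual}.
\end{proof}

The cones \eqref{eq:cone} cannot be replaced by a subquadratic number of linear constraints of the same kind.

\begin{proposition}\label{prop:lp}
For Lebesgue-almost every $V=\{x_1,\dots,x_n\}\subset[0,1)^d$ the following holds. Let $\A$ be a rational matrix and $b$ a real vector such that
\[
\max\{\langle\varphi,\rho_0\rangle+\langle\psi,\rho_1\rangle\mid\A(\varphi;\psi;\xi)+b\ge0\}=\tfrac12W_2^2(\rho_0,\rho_1)
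\]
for all probability measures on $V$. Then $\A$ has at least $n(n-1)/2$ rows.
\end{proposition}

\begin{proof}
Take $\rho_0=\delta_{x_i}$ and $\rho_1=\delta_{x_j}$. By duality, $\frac12|x_i-x_j|^2=\langle b,\eta\rangle$ for a vertex $\eta$ of the polyhedron $\{\eta\ge0\mid\A^\top\eta=-(\rho_0;\rho_1;0)\}$. This vertex is rational. So all squared distances lie in the $\mathbb Q$-linear span of the entries of $b$.

The polynomials $|x_i-x_j|^2$, $i<j$, are linearly independent, because each contains its own mixed monomials. Each of their countably many nontrivial rational combinations vanishes only on a null set. For almost every $V$ their values are therefore linearly independent over $\mathbb Q$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:lp} applies to almost every small perturbation of a grid. It covers all uncapacitated network flow formulations with real arc costs, so the approach of \cite{abgv} has no subquadratic exact analogue on generic meshes. It does not concern irrational matrices or approximate formulations. Second-order cones do have small polyhedral approximations \cite{btn}.
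\end{remark}

\section{Reformulation on closed manifolds}\label{sec:curved}

Consider case (M), and fix $\delta,K>0$. We may assume $\delta\le1$ and $K\ge3$. In this section constants depend only on $\X$, $\delta$ and $K$, and $n$ is larger than such a constant $n_0$. Set
\[
\ell_0:=\Big\lfloor\frac{\delta\log_2n}{d+3}\Big\rfloor,\qquad B:=2^{\ell_0},\qquad
k:=\Big\lceil\frac{(K+1)(2d+6)}{\delta}\Big\rceil,\qquad\varepsilon:=\tfrac13n^{-K}.
\]
For large $n$ we have $\ell_0<L\le B$ and
\begin{equation}\label{eq:par}
B^{d+3}\le n^\delta,\qquad B^{-k}\le n^{-K-1},\qquad\varepsilon\le h^2.
\end{equation}
Let $\mathbb G:=B^{-k}\mathbb Z\cap[0,1)$ be the set of numbers with $k$ digits in base $B$. It contains $h$ and the coordinates of the centers of all cubes of level $L$.

For a cube $R$ of level $\ell_0$, let $V_R$ be the set of $x\in V$ such that $R$ contains a midpoint of $x$ and some $y\in V$. In the chart of $R$, write $f_x:=d_g(x,\cdot)^2$.

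\begin{lemma}\label{lem:geo}
There are constants $r_0,c_1>0$ and $\Lambda\in\mathbb N$ such that, for $n\ge n_0$, every cube $R$ of level $\ell_0$ and all $x,x'\in V_R$:
\begin{itemize}
\item[(i)] $f_x$ is smooth on the ball $\mathcal B_R:=\{|z-z_R|\le r_0\}$, and its derivatives up to order $k+1$ are bounded there by a constant. The cube $R$ lies in the concentric ball of radius $r_0/2$.
\item[(ii)] $|\nabla f_x-\nabla f_{x'}|\ge c_1d_g(x,x')$ on $R$.
\item[(iii)] There is a polynomial $P_x=P_{x,R}$ of degree at most $k$, with coefficients in $-\Lambda+2\Lambda\mathbb G$, such that $f_x\le P_x\le f_x+\varepsilon$ and $|\nabla P_x-\nabla f_x|\le\varepsilon$ on $R$.
\end{itemize}
\end{lemma}

\begin{proof}
We use standard facts on the cut locus \cite[Chapter III]{sakai}. The set $\mathcal U$ of pairs $(x,z)$ with $z$ outside the cut locus of $x$ is open in $\X\times\X$, and $d_g^2$ is smooth on it. On $\mathcal U$, the Riemannian gradient of $d_g(x,\cdot)^2$ at $z$ is $-2v$, where $\exp_zv=x$ and $|v|_g=d_g(x,z)$.

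Let $\Sigma$ be the set of pairs $(x,z)$ such that $z$ is a midpoint of $x$ and some point of $\X$. It is compact. It lies in $\mathcal U$, because either $z=x$ or a minimizing geodesic from $x$ continues to minimize beyond $z$. Thus a compact neighborhood of $\Sigma$ lies in $\mathcal U$. Since $R$ has side $1/B\to0$, this gives (i).

The maps $\exp_z$ are uniformly Lipschitz on the tangent balls of radius $\operatorname{diam}\X$. This gives (ii).

For (iii), take the Taylor polynomial of $f_x$ of degree $k$ at $z_R$ and add $\varepsilon/2$. Its coefficients in the monomial basis are at most $\Lambda-1$ in absolute value, for a constant integer $\Lambda$. Round them down to $-\Lambda+2\Lambda\mathbb G$. The Taylor error and the rounding error are both $O(B^{-k})$ in $C^1(R)$. By \eqref{eq:par}, their sum is at most $\varepsilon/2$ for large $n$.
\end{proof}

Suppose that a cube $Q\subset R$ of level $L$ contains a midpoint of $x,y\in V$. Then $x,y\in V_R$, and by \eqref{eq:mid} the smooth function $f_x+f_y$ has a critical point in $Q$. By Lemma~\ref{lem:geo} and $\varepsilon\le h^2$, there is a constant $\Lambda_0\in\mathbb N$ such that in this situation
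\begin{equation}\label{eq:drop}
(P_x+P_y)(z_Q)-\min_Q(P_x+P_y)\le\tfrac12\Lambda_0h^2.
\end{equation}
Testing only at the centers $z_Q$ would thus give an error $O(h^2)$. We remove this error by computing the left side of \eqref{eq:drop} inside the program.

\subsection{Linear constraints for the correction}

Let $[B]:=\{0,\dots,B-1\}$, and let $\Delta$ be the probability simplex in $\R^{[B]}$. A word $\omega\in[B]^J$ corresponds to a vertex $\chi(\omega)$ of $\Delta^J$. For $\chi\in\Delta^J$, put
\[
\ham(\chi,\omega):=\sum_{j=1}^J\sum_{b\ne\omega_j}\chi_{j,b}.
\]
This is a nonnegative linear function of $\chi$ that extends the Hamming distance. We identify points of $\mathbb G^N$ with words of length $kN$. The following statement is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:digit}
Fix $k,N\in\mathbb N$ and a function $\Theta:[0,1]^N\to[0,1)$ whose graph is semialgebraic over $\mathbb Q$. There is a constant $H$ such that, for every integer $B\ge2$, some polytope $\Gamma\subset\Delta^{kN}\times[0,1]$ with a linear formulation of size $O(B^3)$ has the following property. For every $\omega\in\mathbb G^N$, with $\theta(\omega):=B^{-k}\lfloor B^k\Theta(\omega)\rfloor$,
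\[
(\chi(\omega),\theta(\omega))\in\Gamma,\qquad
\theta\le\theta(\omega)+H\ham(\chi,\omega)\quad\forall(\chi,\theta)\in\Gamma.
\]
\end{proposition}

We apply it to a function of two polynomials $P,P'$ of degree at most $k$, a point $\zeta\in[0,1]^d$ and a number $r\in[0,1]$. The coefficients of $P,P'$ range over $[-\Lambda,\Lambda]$, which we rescale to $[0,1]$. The function is
\[
\Theta:=\min\Big\{\frac12,\ \frac{(P+P')(\zeta)-\min_{\|z-\zeta\|_\infty\le r/2}(P+P')(z)}{\Lambda_0r^2}\Big\},
\]
with $\Theta:=0$ for $r=0$. It is semialgebraic over $\mathbb Q$ by quantifier elimination, and it does not depend on $n$.

Let $J:=k\binom{k+d}{d}$, and let $\omega_x\in[B]^J$ be the word of coefficients of $P_x$. For a cube $Q\subset R$ of level $L$, fix the digits of $(\zeta,r)$ in $\Gamma$ to be those of $(z_Q,h)$. This gives a polytope $\Gamma_Q\subset\Delta^J\times\Delta^J\times[0,1]$. For $x,y\in V_R$, let $\theta_Q(x,y)$ be the rounded value of $\Theta$ at $(P_x,P_y,z_Q,h)$. Then
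\begin{equation}\label{eq:gam}
\begin{gathered}
(\chi(\omega_x),\chi(\omega_y),\theta_Q(x,y))\in\Gamma_Q,\\
\theta\le\theta_Q(x,y)+H\ham(\chi,\omega_x)+H\ham(\chi',\omega_y)\qquad\forall(\chi,\chi',\theta)\in\Gamma_Q.
\end{gathered}
\end{equation}
Define
\[
c_Q(x,y):=(P_x+P_y)(z_Q)-\Lambda_0h^2\theta_Q(x,y),\qquad\tilde c(x,y):=\min c_Q(x,y),
\]
where the minimum runs over all $R$ with $x,y\in V_R$ and all cubes $Q\subset R$ of level $L$.

We can now write the program. In the first copy, a node $v$ carries a polynomial $u_v$ of degree at most $k$ and a linear form $\beta_v\in\R^{J\times B}$ on $\Delta^J$. At the root $(\{x\},R)$ they are
\begin{equation}\label{eq:root}
u_v=P_x-\varphi(x),\qquad\beta_v=H\Lambda_0h^2\ham(\cdot,\omega_x).
\end{equation}
At all other nodes they are unknowns. The second copy carries $(u'_v,\beta'_v)$, with $\psi$ in place of $\varphi$.

For an edge $v\to w=(A,Q)$, with $Q$ of side $s$, expand $u_v-u_w=\sum_\alpha q_\alpha(z-z_Q)^\alpha$ and impose
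\begin{equation}\label{eq:edge}
q_0-\sum_{\alpha\ne0}|q_\alpha|s^{|\alpha|}-J\|\beta_v-\beta_w\|_\infty\ge0.
\end{equation}
Impose the same constraint in the second copy. For a link $(v,w)$ with cube $Q$, impose
\begin{equation}\label{eq:link}
u_v(z_Q)+u'_w(z_Q)+\min_{(\chi,\chi',\theta)\in\Gamma_Q}\big\{\beta_v(\chi)+\beta'_w(\chi')-\Lambda_0h^2\theta\big\}\ge0.
\end{equation}
The objective is again $\langle\varphi,\rho_0\rangle+\langle\psi,\rho_1\rangle$.

\subsection{Analysis of the reformulation}

\begin{theorem}\label{thm:curved}
In case (M), fix $\delta,K>0$. There are constants $m$ and $n_0$ such that, for every $\kappa$-spread set $V$ of $n\ge n_0$ points,
\[
c_g\le\tilde c\le c_g+n^{-K}\quad\text{on }V\times V,
\]
and \eqref{eq:root}--\eqref{eq:link} give a linear formulation of $\DD_{\tilde c}$ of size $O(\kappa^2n^{1+\delta})$. In particular, its optimal value satisfies
\[
0\le\W_{\tilde c}(\rho_0,\rho_1)-\tfrac12W_2^2(\rho_0,\rho_1)\le n^{-K}
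\]
for all probability measures on $V$. Moreover, every point of $\DD_{\tilde c}$ extends to a feasible point that is labelled for $\tilde c$. The constants depend only on $\X$, $\delta$ and $K$.
\end{theorem}

For $n<n_0$, the program \eqref{eq:dual} itself has bounded size.

\begin{proof}
\emph{Size.} Each constraint \eqref{eq:edge} has a linear formulation of size $O(B)$. In \eqref{eq:link}, replace the minimum over the nonempty polytope $\Gamma_Q$ by its linear programming dual. This gives a linear formulation of size $O(B^3)$. There are $O(nB^d)$ edges leaving roots, $O(\kappa nL)$ other edges and $O(\kappa^2n)$ links. The total size is $O(\kappa^2nB^{d+3})$, which is $O(\kappa^2n^{1+\delta})$ by \eqref{eq:par}.

\emph{Accuracy.} Since $\theta_Q$ is rounded down, Lemma~\ref{lem:geo}(iii) and \eqref{eq:mid} give
\[
c_Q(x,y)\ge\min_Q(P_x+P_y)\ge c_g(x,y).
\]
Now let $Q$ contain a midpoint of $x$ and $y$. By \eqref{eq:drop}, the cap $\frac12$ in $\Theta$ has no effect. So, for large $n$,
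\[
c_Q(x,y)\le\min_Q(P_x+P_y)+\Lambda_0h^2B^{-k}\le c_g(x,y)+3\varepsilon.
\]

\emph{Feasible points project into $\DD_{\tilde c}$.} Constraint \eqref{eq:edge} implies
\[
u_v(z)+\beta_v(\chi)\ge u_w(z)+\beta_w(\chi)
\]
for all $z$ in the cube of $w$ and all $\chi\in\Delta^J$. Let $x,y\in V_R$, and let $Q\subset R$ have level $L$. Follow the paths from the roots of $x$ and $y$ to leaves $v,w$ with cube $Q$. Since $\ham(\chi(\omega),\omega)=0$,
\[
P_x(z_Q)-\varphi(x)\ge u_v(z_Q)+\beta_v(\chi(\omega_x)),\qquad
P_y(z_Q)-\psi(y)\ge u'_w(z_Q)+\beta'_w(\chi(\omega_y)).
\]
Add these inequalities and use \eqref{eq:link} at the point given in \eqref{eq:gam}. We obtain $\varphi(x)+\psi(y)\le c_Q(x,y)$.

\emph{Construction of an extension.} Let $(\varphi,\psi)\in\DD_{\tilde c}$. The parts of the network over different cubes $R$ are disjoint, so we fix one $R$ with $V_R\ne\emptyset$. For $x,y\in V_R$, put
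\[
F_x:=f_x-\varphi(x)+2\varepsilon,\qquad G_y:=f_y-\psi(y)+2\varepsilon.
\]
Then $F_x+G_y\ge c_g(x,y)-\tilde c(x,y)+4\varepsilon\ge0$ on $\mathcal B_R$. For $z_0\in R$, let
\[
F_{x,z_0}(z):=F_x(z_0)+\nabla F_x(z_0)\cdot(z-z_0)+\lambda|z-z_0|^2,
\]
and define $G_{y,z_1}$ for $z_1\in R$ in the same way.

For a large constant $\lambda$ we have $F_{x,z_0}+G_{y,z_1}\ge0$ on $\R^d$. Indeed, on $\mathcal B_R$ these paraboloids lie above $F_x$ and $G_y$, by Lemma~\ref{lem:geo}(i). Outside $\mathcal B_R$, both $|z-z_0|$ and $|z-z_1|$ are at least $r_0/2$. There the quadratic terms dominate, because the gradients are bounded and
\[
F_x(z_0)+G_y(z_1)\ge G_y(z_1)-G_y(z_0)\ge-C.
\]

Apply Lemma~\ref{lem:ins} to these two families, and put $e_x:=F_x-\Phi$. At $z_0\in R$, the functions $e_x$ and $F_{x,z_0}-\Phi$ have the same value and gradient. Hence
\begin{equation}\label{eq:ex}
e_x\ge0,\qquad|\nabla e_x|\le\sqrt{8\lambda e_x}\qquad\text{on }R.
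\end{equation}

Let $M\ge1$ be a constant to be fixed below, and choose $m$ so that
\begin{equation}\label{eq:m}
c_0c_1(2^m-1)\ge3M\sqrt{8\lambda}.
\end{equation}
Consider a node $v=(A,Q)$ that is not a root, with $Q$ of side $s$.
\begin{itemize}
\item If some $x\in A$ satisfies $e_x(z_Q)\le M^2s^2$, label $v$ by one such $x$ and define $(u_v,\beta_v)$ by \eqref{eq:root}.
\item Otherwise leave $v$ blank and set $u_v:=T_{z_Q}+\frac12M^2s^2$ and $\beta_v:=0$.
\end{itemize}
Treat the second copy in the same way, using the functions $G_y$ and $-\Phi$.

For any node $v$ of the first copy, let $E_v:=e_x$ if $v$ has label $x$, and $E_v:=u_v-\Phi$ if $v$ is blank. By \eqref{eq:grad}, \eqref{eq:ex} and Lemma~\ref{lem:geo}(iii), on $R$ we have
\begin{equation}\label{eq:Ev}
|\nabla E_v|\le\sqrt{8\lambda E_v},\qquad|u_v-\Phi-E_v|\le2\varepsilon,\qquad|\nabla(u_v-\Phi-E_v)|\le\varepsilon.
\end{equation}

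\emph{Edge constraints.} Take an edge $v\to w=(A,Q)$, with $Q$ of side $s$. If both ends carry the same label, \eqref{eq:edge} holds with equality. Otherwise put $t:=E_v(z_Q)$ and $t':=E_w(z_Q)$. By construction $t'\le M^2s^2$. We claim that
\begin{equation}\label{eq:tt}
t\ge M^2s^2\qquad\text{and}\qquad t\ge2t'.
\end{equation}
If $v$ is blank, then $t\ge\frac12M^2(2s)^2$ by \eqref{eq:tan}. If $v$ has a label and $w$ is blank, that label failed the test at $w$, so $t>M^2s^2=2t'$. If $v$ and $w$ have different labels $x,x'$, then both lie in $A$. In this case \eqref{eq:ex}, Lemma~\ref{lem:geo}(ii), \eqref{eq:sep} and \eqref{eq:m} give
\[
\sqrt t+\sqrt{t'}\ge\frac{|\nabla f_x(z_Q)-\nabla f_{x'}(z_Q)|}{\sqrt{8\lambda}}\ge3Ms,
\]
so $t\ge4M^2s^2$. This proves \eqref{eq:tt}.

By \eqref{eq:Ev} and \eqref{eq:tt}, we have $q_0\ge t/2-4\varepsilon$, and $|q_\alpha|\le2\sqrt{8\lambda t}+2\varepsilon$ for $|\alpha|=1$. The coefficients $q_\alpha$ with $|\alpha|\ge2$ are bounded in terms of $d$, $k$, $\Lambda$ and $\lambda$. Also $\|\beta_v-\beta_w\|_\infty\le H\Lambda_0h^2$. Since $\varepsilon\le h^2\le s^2$, the left side of \eqref{eq:edge} is at least
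\[
\frac t2-C_1s\sqrt t-C_1s^2\ge t\Big(\frac12-\frac{C_1}M-\frac{C_1}{M^2}\Big),
\]
where $C_1$ does not depend on $M$ or $m$. Fix $M$ so large that the bracket is positive and $M^2/2>2+\Lambda_0$. The same estimates apply in the second copy. So all edge constraints hold, and (L1) holds.

\emph{Link constraints.} Take a link $(v,w)$ with cube $Q$. If one of its leaves is blank, then $u_v(z_Q)+u'_w(z_Q)\ge\frac12M^2h^2-2\varepsilon$, because the terms $\pm\Phi(z_Q)$ cancel. The forms $\beta_v,\beta'_w$ are nonnegative on $\Delta^J$, and $\theta\le1$. So \eqref{eq:link} holds strictly, by the choice of $M$.

If the leaves have labels $x$ and $y$, then \eqref{eq:gam} and \eqref{eq:root} show that the left side of \eqref{eq:link} is at least
\[
c_Q(x,y)-\varphi(x)-\psi(y)\ge\tilde c(x,y)-\varphi(x)-\psi(y)\ge0.
\]
This proves feasibility and (L2).
\end{proof}

\section{KKT points and the displacement interpolation}\label{sec:kkt}

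We treat both programs together. Let $c=c_g$ in the setting of Theorem~\ref{thm:flat}, and $c=\tilde c$ in that of Theorem~\ref{thm:curved}.

Each scalar constraint in \eqref{eq:socp}, \eqref{eq:edge} and \eqref{eq:link} requires a finite concave function, its \emph{slack}, to be nonnegative. Given nonnegative weights on the constraints, the Lagrangian is the objective plus the weighted sum of the slacks. A \emph{multiplier vector} is a choice of weights for which the supremum of the Lagrangian equals the optimal value. A KKT point is an optimal solution together with a multiplier vector.

\begin{theorem}\label{thm:kkt}
For all probability measures $\rho_0,\rho_1$ on $V$, the program has a KKT point. Fix any multiplier vector, and let $\gamma_{v,w}$ be its weights on the links. If $\gamma_{v,w}>0$, then exactly one vertex $x(v)$ has a root joined to $v$ by edges of positive weight in the first copy. Likewise, exactly one vertex $y(w)$ is joined to $w$ in the second copy. The measure
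\[
\pi:=\sum_{\gamma_{v,w}>0}\gamma_{v,w}\,\delta_{(x(v),y(w))}
\]
has $O(\kappa^2n)$ atoms and is an optimal coupling of $\rho_0$ and $\rho_1$ for the cost $c$.

Moving the atoms of $\pi$ along minimizing geodesics solves \eqref{eq:dot} exactly in case (F). In case (M) it gives a competitor whose action exceeds the minimum by at most $n^{-K}$.
\end{theorem}

\begin{proof}
The maximum in \eqref{eq:dual} is attained. By Theorems~\ref{thm:flat} and~\ref{thm:curved}, a maximizer extends to a labelled optimal solution.

There is also a point at which all slacks are positive. At the nodes of level $\ell>\ell_0$, take the paraboloid $|z|^2+L-\ell+1$ in case (F). In case (M), take the constant polynomial $\Lambda_0+L-\ell+1$ and the zero form. Then take $\varphi$ and $\psi$ sufficiently negative. By \cite[Theorem 28.2]{rock}, a multiplier vector exists.

Add a constant $t$ to the polynomial at a node that is not a root. This adds $t$ to the slacks of its outgoing edges or links, and subtracts $t$ from those of its incoming edges. Since the Lagrangian is bounded above, the incoming and outgoing weights have the same sum. In the same way, varying $\varphi(x)$ shows that the total weight leaving the roots of $x$ in the first copy is $\rho_0(x)$. The weights therefore form a flow from the roots to the links, with supplies $\rho_0$ in the first copy and $\rho_1$ in the second.

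At the labelled optimal solution the Lagrangian is at most the optimal value. Hence every constraint of positive weight has zero slack there. By (L1), labels are constant along paths of positive weight. By flow conservation, a leaf of a link with positive weight is reached by such a path from a root. So $x(v)$ and $y(w)$ exist and equal the labels of $v$ and $w$, which proves their uniqueness.

All flow leaving the roots of $x$ ends at leaves labelled $x$, and no other flow does. Thus $\pi$ has marginals $\rho_0$ and $\rho_1$. By (L2), $\varphi(x)+\psi(y)=c(x,y)$ on its support, so $\pi$ is optimal. The last statement follows from Section~\ref{sec:pre} and $c_g\le\tilde c\le c_g+n^{-K}$.
\end{proof}

The dual program contains the measures only on the right side of linear equations.

\begin{corollary}\label{cor:primal}
Let $(\A,b,\mathbb K)$ be the formulation of Theorem~\ref{thm:flat} or Theorem~\ref{thm:curved}. For all probability measures on $V$,
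\[
\W_c(\rho_0,\rho_1)=\min\{\langle b,\eta\rangle\mid\eta\in\mathbb K,\ \A^\top\eta=-(\rho_0;\rho_1;0)\}.
\]
\end{corollary}

\begin{proof}
The cone $\mathbb K$ is self-dual. In case (F), the point with positive slacks constructed above is mapped to the interior of $\mathbb K$, so strong conic duality holds with dual attainment. In case (M) the statement is linear programming duality.
\end{proof}

The measures may therefore be unknowns. For example, in case (F) with bounded $\kappa$, minimizing a positively weighted sum of squared Wasserstein distances to $r$ given measures on $V$, over all probability measures on $V$, is exactly an SOCP of size $O(rn\log n)$.

\section{Conclusions}\label{sec:con}

For measures on the vertices of a quasi-uniform mesh, conic reformulations of DOT need neither a time grid nor a quadratic number of variables. Size $O(n\log n)$ gives the exact distance and an exact interpolation in convex flat domains. Size $O(n^{1+\delta})$ gives any polynomial accuracy on closed smooth manifolds.

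The constants are large. In the plane, the proof of Theorem~\ref{thm:flat} uses $m=4$, which gives up to $256$ classes per tag at the last level. We report no numerical experiments and do not claim that these programs are solved faster than that of \cite{clz} on meshes of current size. Theorem~\ref{thm:curved} takes Taylor coefficients of the squared distance as data and does not address the cost of computing them. If the original measures are not supported on $V$, moving them to the vertices adds the usual error of the order of the mesh width.

Three questions remain open here: whether the factor $\log n$ is necessary, whether almost-linear size is possible on strongly graded meshes, and whether it is possible on surfaces with holes, where minimizing paths can branch.

\appendix
\section{Linear relaxations of bounded arithmetic}\label{app}

We prove Proposition~\ref{prop:digit}. Here ``bounded'' means bounded independently of $B$.

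A \emph{relaxation with constant $H$} of a map $\Psi:[B]^J\to[B]^{J'}$ is a polytope $\Gamma_\Psi\subset\Delta^J\times\Delta^{J'}$ such that, for every word $\omega$,
\begin{equation}\label{eq:relax}
(\chi(\omega),\chi(\Psi(\omega)))\in\Gamma_\Psi,\qquad
\ham(\chi',\Psi(\omega))\le H\ham(\chi,\omega)\quad\forall(\chi,\chi')\in\Gamma_\Psi.
\end{equation}
Its size is the size of a linear formulation of $\Gamma_\Psi$. The inequality in \eqref{eq:relax} is linear in $(\chi,\chi')$, so it passes to convex hulls. We use three constructions.

\paragraph{Tables} Every map $\Psi:[B]^2\to[B]$ has a relaxation of size $O(B^2)$ with constant $1$. Take the convex hull of the $B^2$ points $(\chi(\omega),\chi(\Psi(\omega)))$. At each of them the inequality holds, because equal inputs have equal outputs.

\paragraph{Circuits} Suppose that $\Psi$ is computed by an acyclic circuit with a bounded number of gates and wires, each wire carrying one digit. Suppose that each gate has a relaxation of size at most $S$ with a bounded constant. Give each wire a variable in $\Delta$ and impose the relaxation of each gate. By induction along the circuit, the distance $\ham$ between a wire variable and the true value of that wire on input $\omega$ is at most a bounded multiple of $\ham(\chi,\omega)$. So $\Psi$ has a relaxation of size $O(S)$ with a bounded constant.

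\paragraph{Search} Suppose that $\Psi(\omega)$ is the unique digit $b$ with $\Xi(\omega,b)=1$, where $\Xi:[B]^{J+1}\to[B]$ has a relaxation $\Gamma_\Xi$ of size $S$ with constant $H$. Define
\[
\Gamma_b:=\{(\chi,\chi(b))\mid(\chi,\chi(b),\chi(1))\in\Gamma_\Xi\},\qquad
\Gamma_\Psi:=\operatorname{conv}\bigcup_{b\in[B]}\Gamma_b .
\]
This polytope contains the required points. Let $(\chi,\chi(b))\in\Gamma_b$ and let $\omega$ be a word. If $b=\Psi(\omega)$, the inequality in \eqref{eq:relax} is trivial. Otherwise $\Xi(\omega,b)\ne1$, and
\[
\ham(\chi(b),\Psi(\omega))=1=\ham(\chi(1),\Xi(\omega,b))\le H\ham(\chi,\omega).
\]
So $\Gamma_\Psi$ is a relaxation with the same constant $H$.

It has a formulation of size $O(BS)$ by Balas's construction \cite{balas}. For each nonempty $\Gamma_b$, take a copy of its formulation with the constant vector multiplied by a weight $t_b\ge0$. Require $\sum_bt_b=1$ and add up the resulting points. A copy with $t_b=0$ contributes only the zero vector, because $\Gamma_b$ is bounded.

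\begin{proof}[Proof of Proposition~\ref{prop:digit}]
By quantifier elimination \cite[Chapter 2]{bpr}, the condition $t\le\Theta(\omega)$ is a fixed Boolean combination of polynomial inequalities in $(\omega,t)$ with integer coefficients. Let $\omega\in\mathbb G^N$ and $t\in B^{-k}\mathbb Z\cap[0,1]$. After clearing denominators and moving negative terms across, each inequality compares two fixed polynomial expressions in nonnegative integers with a bounded number of digits in base $B$. Schoolbook addition, multiplication and comparison evaluate these expressions with a bounded number of tables.

Suppose that the first $j-1$ digits of $\Theta(\omega)$ are known and form the number $t$. The $j$-th digit is the unique $b\in[B]$ such that
\[
\big(b=0\ \text{ or }\ t+bB^{-j}\le\Theta(\omega)\big)\quad\text{and}\quad
\big(b=B-1\ \text{ or }\ \Theta(\omega)<t+(b+1)B^{-j}\big).
\]
This condition singles out exactly one digit for \emph{every} choice of $\omega$ and of the $j-1$ preceding digits. For $j\le k$ it is computed by a bounded circuit of tables, so it has a relaxation of size $O(B^2)$ with a bounded constant. The search construction gives a relaxation of size $O(B^3)$ for the next digit.

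Combining these $k$ searches in a circuit, we obtain a relaxation of size $O(B^3)$, with a bounded constant $H$, of the map $\Psi$ that sends $\omega$ to the digits of $\theta(\omega)$. Let $\Gamma$ be its image under the linear map
\[
(\chi,\chi')\mapsto(\chi,\theta),\qquad\theta:=\sum_{j=1}^kB^{-j}\sum_{b\in[B]}b\,\chi'_{j,b}\in[0,1].
\]
Then $(\chi(\omega),\theta(\omega))\in\Gamma$, and $|\theta-\theta(\omega)|\le\ham(\chi',\Psi(\omega))\le H\ham(\chi,\omega)$.
\end{proof}

\end{document}
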